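# A SHORT CONVERGENCE PROOF FOR A MODIFIED ARMIJO STEP-LENGTH ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short direct proof of Đuranović-Miličić's convergence theorem for the Armijo algorithm modified by forcing functions. Let the objective be continuously differentiable on an open set, and let the forcing functions lie between $\delta_1u$ and $\delta_2u$, with $\delta_1>0$. The theorem states that a subsequential limit of the iterates in this set is a first-order point, provided that along the subsequence the directions are bounded and the rate of descent is at least $\beta>\delta_2$ times the norm of the gradient. The proof consists of one inequality and one passage to the limit. For a twice continuously differentiable objective with uniformly positive definite Hessian, the same inequality gives R-linear convergence of the subsequence. It gives R-linear convergence of the whole sequence if the conditions on the directions hold at all late iterations. Two examples show that the published rate theorem needs additional assumptions.

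**Keywords:** Unconstrained optimization, Armijo rule, forcing function, rate of convergence.

## 1. INTRODUCTION

Let $D\subset R^n$ be open and let $\varphi:D\to R$ be continuously differentiable. We study descent methods for the problem

$$\min\{\varphi(x)\mid x\in D\}. \tag{1}$$

Starting from $x_0\in D$, such a method computes

$$x_{k+1}=x_k-\alpha_ks_k,\qquad k=0,1,\ldots, \tag{2}$$

where, with the notation $g_k=\nabla\varphi(x_k)$,

$$s_k\ne0,\qquad \langle g_k,s_k\rangle\ge0. \tag{3}$$

Armijo's rule [1] shortens a trial step $t$ geometrically until $\varphi$ decreases by at least $\gamma t\langle g_k,s_k\rangle$, for a fixed $\gamma\in(0,1)$. Đuranović-Miličić [4] asks instead for the decrease $t\sigma_k(\|g_k\|)$, where the $\sigma_k$ are forcing functions. The main result of that paper, its Theorem 1, gives conditions under which a point of accumulation of $\{x_k\}$ is a first-order point. Its proof treats bounded and unbounded numbers of step reductions separately. The first case uses a series. The second uses a boundary argument and an expansion of $\varphi$ that is uniform in the moving point $x_k$.

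Several proofs of the corresponding fact for Armijo's rule are known.

- Bertsekas [2, Proposition 1.2.1] argues by contradiction. He shows that the steps tend to zero, applies the mean value theorem to the last rejected step, and extracts a convergent subsequence of directions.
- Polak [8] derives a contradiction from a decrease that is uniform over a neighbourhood of a nonstationary point.
- Fliege and Svaiter [5], in the multicriteria setting, distinguish two cases. When the steps vanish, they fix a trial step, pass to the limit in $k$, and then let the trial step tend to zero.
- Olikier and Waldspurger [6, Propositions 5.2 and 5.3] treat projected gradients. They bound the steps from below near a nonstationary point, using only the definition and the continuity of the gradient at that point.

The last two works are the closest to ours. Comparison with a freely chosen trial step is found in [5]. The use of the derivative at the limit point alone, on a neighbourhood that is small relative to the step, is found in [6]. Our contribution is to put the comparison in the form of one inequality, valid for every feasible trial step (Lemma 1), and to apply it to a single, slowly vanishing sequence of trial steps. The accepted steps then need not be estimated, and the theorem of [4] follows in full from the definition of the gradient.

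The same inequality gives the rate of convergence. Theorem 2 of [4], which concerns this rate, is false as printed (see Section 3), so we prove a corrected form.

We recall two notions from [7].

**Definition 1.** A function $\sigma:[0,\infty)\to[0,\infty)$ is a *forcing function* if it is positive on $(0,\infty)$ and $\sigma(u_k)\to0$ is possible only when $u_k\to0$.

**Definition 2.** The convergence $x_k\to\bar x$ is *at least R-linear* if $\limsup_{k\to\infty}\|x_k-\bar x\|^{1/k}<1$.

Apart from elementary calculus, no outside result is used below.

## 2. CONVERGENCE OF THE MODIFIED ARMIJO ALGORITHM

Fix $q>1$ and put $T=\{1,q^{-1},q^{-2},\ldots\}$. We say that $t\in T$ *passes* at iteration $k$ if

$$x_k-ts_k\in D\quad\text{and}\quad \varphi(x_k)-\varphi(x_k-ts_k)\ge t\,\sigma_k(\|g_k\|). \tag{4}$$

The algorithm of [4] takes $\alpha_k=0$ if $\langle g_k,s_k\rangle=0$. Otherwise $\alpha_k$ is the largest $t\in T$ that passes. In either case $\varphi(x_{k+1})\le\varphi(x_k)$.

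Throughout this section, $\{x_k\}$ is an infinite sequence generated by (2), (3) and this rule. We fix constants $0<\delta_1\le\delta_2<\beta$ and $M>0$, and assume that

$$\delta_1u\le\sigma_k(u)\le\delta_2u\qquad\text{for all }u\ge0\text{ and all }k. \tag{5}$$

At certain iterations we shall require

$$\langle g_k,s_k\rangle\ge\beta\|g_k\|,\qquad \|s_k\|\le M. \tag{6}$$

The step is well defined at every such iteration. Indeed, if $g_k\neq0$, then $\langle g_k,s_k\rangle>\sigma_k(\|g_k\|)$, so all sufficiently small $t\in T$ pass.

Put $c=\min\{\delta_1,\beta-\delta_2\}>0$, and denote the error of linearization by

$$E_k(t)=\varphi(x_k-ts_k)-\varphi(x_k)+t\langle g_k,s_k\rangle .$$

**Lemma 1.** Let $k$ satisfy (6). Then, for every $t\in T$ with $x_k-ts_k\in D$,

$$c\,t\,\|g_k\|\le\big[\varphi(x_k)-\varphi(x_{k+1})\big]+|E_k(t)|. \tag{7}$$

**Proof:** Both terms on the right are nonnegative, so we may assume $g_k\ne0$. If $t$ passes, then $\alpha_k\ge t$, and the first term is at least $\delta_1t\|g_k\|$. If it does not, then $E_k(t)>t\langle g_k,s_k\rangle-t\sigma_k(\|g_k\|)\ge(\beta-\delta_2)t\|g_k\|$. ∎

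**Theorem 1.** Let $K$ be an infinite set of indices such that (6) holds for $k\in K$ and $x_k\to\bar x\in D$ along $K$. Then $\nabla\varphi(\bar x)=0$.

**Proof:** All limits are taken along $K$. Put $\bar g=\nabla\varphi(\bar x)$. Choose $t_k\in T$ tending to zero so slowly that $\|x_k-\bar x\|=o(t_k)$; the largest element of $T$ not exceeding $\|x_k-\bar x\|^{1/2}+1/(k+1)$ will do. The points $x_k$ and $x_k-t_ks_k$ are within $O(t_k)$ of $\bar x$. Hence they lie in $D$ for large $k$, and the definition of $\bar g$ gives

$$\varphi(x_k)=\varphi(\bar x)+o(t_k),\qquad \varphi(x_k-t_ks_k)=\varphi(\bar x)-t_k\langle\bar g,s_k\rangle+o(t_k).$$

Since the values of $\varphi$ never increase, $\varphi(x_{k+1})\ge\varphi(\bar x)$. Therefore (7) yields

$$c\,t_k\|g_k\|\le\big[\varphi(x_k)-\varphi(\bar x)\big]+|E_k(t_k)|=t_k\,|\langle g_k-\bar g,s_k\rangle|+o(t_k).$$

Dividing by $t_k$ and using $g_k\to\bar g$ and $\|s_k\|\le M$, we obtain $\bar g=0$. ∎

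**Remark.** This contains Theorem 1 of [4]. There it is assumed that the $s_k$ are bounded on $K$ and that $\langle g_k,s_k\rangle\ge\nu_k(\|g_k\|)$ whenever $k\in K$ and $g_k\neq0$, with forcing functions $\nu_k(u)\ge\beta u$. These assumptions imply (6). The further assumptions of [4], namely $\delta_1<\delta_2$, $\beta<1$ and a lower bound on $\|s_k\|$, are not needed.

For the rate of convergence we apply (7) with $t$ proportional to $\|g_k\|$. The rest is the standard argument for strongly convex functions [3, Section 9.3], and part (c) follows the idea of the capture theorem in [2]. We write $N(k)$ for the number of elements of $K$ smaller than $k$.

**Theorem 2.** In the situation of Theorem 1, let $\varphi$ be twice continuously differentiable, and let its Hessian $H$ satisfy, for some $l>0$,

$$\langle y,H(x)y\rangle\ge l\|y\|^2\qquad\text{for all }x\in D,\ y\in R^n. \tag{8}$$

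(a) There are $C>0$ and $0<\theta<1$ such that, for all $k\in K$,

$$\|x_k-\bar x\|\le C\theta^{N(k)}. \tag{9}$$

Thus the subsequence indexed by $K$ converges at least R-linearly.

(b) If $D$ is convex, then $\bar x$ is the unique optimal solution of (1), and an estimate (9) holds for all $k$. In particular, $x_k\to\bar x$.

(c) If (6) holds for all large $k$, then the whole sequence converges to $\bar x$ at least R-linearly, whether or not $D$ is convex.

**Proof:** Put $r_k=\|x_k-\bar x\|$ and $e_k=\varphi(x_k)-\varphi(\bar x)$. The whole sequence $\{e_k\}$ is nonincreasing and tends to zero. Let $B\subset D$ be a closed ball with centre $\bar x$ and radius $\rho>0$. Let $L$ be a bound for $\|H\|$ on $B$, taken so large that $\kappa=c^2l/(qLM^2)<1$. By Taylor's formula,

$$\frac l2\|z-x\|^2\le\varphi(z)-\varphi(x)-\langle\nabla\varphi(x),z-x\rangle\le\frac L2\|z-x\|^2\qquad(x,z\in B). \tag{10}$$

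Since $\nabla\varphi(\bar x)=0$, the choices $(x,z)=(\bar x,x_k)$ and $(x,z)=(x_k,\bar x)$ give

$$\frac l2r_k^2\le e_k\le\|g_k\|r_k-\frac l2r_k^2\le\frac{\|g_k\|^2}{2l}\qquad\text{whenever }x_k\in B. \tag{11}$$

(a) Let $k\in K$ be large and $g_k\ne0$. Put $a_k=c\|g_k\|/(LM^2)$, which tends to zero along $K$, and choose $t\in T$ with $a_k/q<t\le a_k$. Then $x_k$ and $x_k-ts_k$ lie in $B$, so (10) gives $|E_k(t)|\le\frac12LM^2t^2\le\frac12ct\|g_k\|$. By (7) and (11),

$$e_k-e_{k+1}\ge\frac12ct\|g_k\|\ge\frac{c^2\|g_k\|^2}{2qLM^2}\ge\kappa e_k .$$

If $k\in K$ is large and $g_k=0$, then $e_k=e_{k+1}=0$ by (11). Hence $e_{k+1}\le(1-\kappa)e_k$ for all but finitely many $k\in K$, while $e_{k+1}\le e_k$ always. It follows that $e_k\le C_1(1-\kappa)^{N(k)}$ for all $k$ and some constant $C_1$. The first inequality in (11), which is valid for all but finitely many $k\in K$, now gives (9) with $\theta=\sqrt{1-\kappa}$.

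(b) If $D$ is convex, the left inequality in (10) holds for all $x,z\in D$. Thus $\varphi(z)-\varphi(\bar x)\ge\frac l2\|z-\bar x\|^2$ on $D$, and $\bar x$ is the unique optimal solution. Taking $z=x_k$ and using the bound on $e_k$, we get (9) for every $k$.

(c) Let $k$ be large and $x_k\in B$. By (4), (5) and (11),

$$\delta_1\alpha_k\|g_k\|\le e_k-e_{k+1}\le\|g_k\|r_k .$$

Hence $\alpha_k\le r_k/\delta_1$, which is also true when $g_k=0$, because then $\alpha_k=0$. Since $e_k\to0$, for large $k$ we obtain

$$r_{k+1}\le\Big(1+\frac M{\delta_1}\Big)r_k\le\Big(1+\frac M{\delta_1}\Big)\sqrt{\frac{2e_k}l}\le\rho,$$

that is, $x_{k+1}\in B$. The sequence visits $B$ infinitely often, so it eventually stays there, and $x_k\to\bar x$ by (11). Now apply (a) with $K$ replaced by the set of all large indices. ∎

## 3. EXAMPLES

Theorem 2 of [4] asserts that, under the assumptions of Theorem 1 of [4] and condition (8), the whole sequence converges at least R-linearly to the unique optimal solution of (1). However, those assumptions impose (6) only on $K$, and they do not require $D$ to be convex. The following examples show that both points matter.

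In both examples $q=2$, $\sigma_k(u)=u/2$ and $x_0=(1/3,0)$. All assumptions of [4] hold with $\delta_1=1/4$, $\delta_2=1/2$, $\beta=3/4$ and $M=l=1$, including the lower bound on the directions, since $\|s_k\|=1\ge\|g_k\|$.

**Example 1.** Let $D$ be the open unit disc in $R^2$, let $\varphi(x)=\frac12\|x\|^2$, and let $K$ be any infinite set of indices. Take $s_k=(1,0)$ for $k\in K$, and $s_k=(0,1)$ otherwise.

Suppose that $x_k=(u,0)$ with $u=4^{-j}/3$. If $k\notin K$, then $\langle g_k,s_k\rangle=0$ and $x_{k+1}=x_k$. If $k\in K$, the test (4) reads $tu-t^2/2\ge tu/2$, that is, $t\le u$. Hence $\alpha_k=4^{-j-1}$ and $x_{k+1}=(u/4,0)$. By induction,

$$\|x_k\|=\tfrac13\,4^{-N(k)}.$$

So the exponent $N(k)$ in (9) is of the right order. If $K$ is the set of perfect squares, then $\|x_k\|^{1/k}\to1$, and the whole sequence does not converge R-linearly.

**Example 2.** In Example 1, let $K$ be the set of all indices. Add to $D$ the open unit disc with centre $p=(3,0)$, and define $\varphi(x)=\frac12\|x-p\|^2-1$ on this disc. The iterates are unchanged and converge R-linearly to $0$. But $\varphi(p)<\varphi(0)$, so their limit is not an optimal solution of (1).

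## 4. CONCLUSION

Under conditions (5) and (6), inequality (7) compares the decrease achieved by the algorithm with the error of linearization at an arbitrary feasible trial step. A trial step that vanishes slowly gives stationarity. Under the second-order assumptions of Theorem 2, a trial step proportional to the norm of the gradient gives the linear rate.

The proof of Theorem 1 needs no argument by contradiction, no analysis of the last rejected step, no series, no further subsequence and no mean value theorem. Its only case distinction is whether the trial step in Lemma 1 passes. Of the smoothness of $\varphi$, it uses only differentiability at $\bar x$ and the convergence $g_k\to\nabla\varphi(\bar x)$ along $K$. Since it does not use compactness, it also holds word for word in a real Hilbert space, with convergence understood in norm.
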